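# Low-rank WCFG Hankel Matrices without Flatness

Claude

*Autonomous unpublished manuscript*

## Abstract

Bailly, Carreras, Luque and Quattoni (2013) learn a Weighted Context Free Grammar (WCFG) by minimizing the rank of a Hankel matrix under linear inside-outside constraints. To turn the matrix into a grammar they need a rank equality that their program does not enforce. We ask what low rank certifies without it. The matrix may then come from no grammar at all. We prove that its string function has small grammars nevertheless: if the infinite matrix has finite rank, then for every $m$ some WCFG with $O(m^2)$ states computes the function exactly on all strings of length at most $m$. The generating function is always algebraic, and over one letter finite rank characterizes WCFG functions. On finite bases, rank $n$ gives the string function at most as many degrees of freedom as an $n$-state grammar has weights.

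## 1 Introduction

Spectral learning of weighted automata rests on a theorem of Carlyle and Paz (1971) and Fliess (1974): a string function is computed by an automaton exactly when its Hankel matrix has finite rank. A learner that finds a low-rank matrix has therefore found a model.

Bailly et al. (2013) carried this strategy over to unsupervised learning of WCFG. Their matrix is indexed by outside contexts and inside strings. Most of its entries are hidden, and they are filled in by minimizing rank under linear constraints. Their Lemma 2 recovers a grammar when the matrix has the same rank as a certain sub-block. We call such a matrix *flat*, borrowing the term from moment problems (Curto and Fialkow, 1996). Nothing in the optimization asks for flatness.

This suggests a question that we have not seen asked. *Can a feasible matrix of finite rank that is not flat explain string weights that no small grammar can fit?*

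Other Hankel theorems do not settle it, because their matrices see the whole parse. This holds for tree series (Bozapalidis and Louscou-Bozapalidou, 1983), for nested words (Labai and Makowsky, 2015), and for the description of circuit size by matrices indexed by trees (Fijalkow et al., 2021). An entry of the present matrix records only a few adjacent brackets. An online note of Fijalkow, which we cite from memory, warns that finite rank of a context-by-string matrix does not by itself provide a grammar. Our first example is in that spirit.

A non-flat matrix turns out to encode a system of noncommutative equations that may be singular and underdetermined. The free implicit function theorems (Abduvalieva and Kaliuzhnyi-Verbovetskyi, 2015; Agler and McCarthy, 2016) assume a nondegenerate derivative, so they do not apply. The closest technique is elimination of division by expansion around a generic point, due to Strassen (1973) and, with matrix points, to Hrubeš and Wigderson (2015). We combine it with two other known ideas. One is deflation, which adds rank conditions on a Jacobian as new equations (Leykin et al., 2006). The other is the division algebra argument behind the regularity lemma of Ivanyos et al. (2017).

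Our main result answers the question in the negative, for every alphabet. Finite rank alone gives exact grammars with $O(m^2)$ states up to length $m$, whereas a general string function needs $\Omega(|\Sigma|^{m/3})$ states when $|\Sigma|\ge2$. We also extend the algebraicity theorem of Chomsky and Schützenberger (1963) to all these functions, characterize them over one letter, and bound their degrees of freedom.

The main theorem has limits. It concerns the infinite matrix, its constant depends on that matrix and not only on its rank, and it is not a learning algorithm. For two or more letters, we do not know whether a single finite WCFG serves for all lengths.

Section 2 recalls the definitions and Section 3 translates matrices into equations. Section 4 states the results and Section 5 gives examples. The proofs are in the appendix.

**Notation** $\Sigma$ is a finite alphabet and $\lambda$ is the empty string. We identify a function $p$ on $\Sigma^+$ with the noncommutative series $\sum_x p(x)\,x$. Weights are real unless stated otherwise. For square matrices $X=(X_\sigma)_{\sigma\in\Sigma}$ whose entries are power series without constant term, $p(X)$ is obtained by substituting $X_\sigma$ for $\sigma$.

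## 2 Grammars and Completions

### 2.1 Weighted Context Free Grammars

A WCFG with $N$ states consists of vectors $\boldsymbol\alpha_\star,\boldsymbol b_\sigma\in\mathbb R^N$ and a matrix $\boldsymbol A\in\mathbb R^{N\times N^2}$. It computes $x\mapsto\boldsymbol\alpha_\star^\top\beta_G(x)$, where

$$\beta_G(\sigma)=\boldsymbol b_\sigma,\qquad \beta_G(x)=\sum_{x=x_1x_2}\boldsymbol A\,(\beta_G(x_1)\otimes\beta_G(x_2))\quad(|x|\ge2).$$

### 2.2 Completions

We use the matrix of Bailly et al. (2013, Section 4.1) on the full basis. Its columns are the strings $y\in\Sigma^+$, forming $\mathcal I^1$, and the pairs $(y_1,y_2)$ of such strings, forming $\mathcal I^2$. Its rows are the contexts $\langle x;z\rangle$, forming $\mathcal O^1$, and the composed contexts $\langle x,x';z\rangle$ and $\langle x;z',z\rangle$, forming $\mathcal O^2$. Here $x,z\in\Sigma^\star$ and $x',z'\in\Sigma^+$.

A matrix $\boldsymbol H$ is *feasible* if, for all rows $o$ and columns $i$,

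$$\boldsymbol H(\langle x;z\rangle,(y_1,y_2))=\boldsymbol H(\langle x,y_1;z\rangle,y_2)=\boldsymbol H(\langle x;y_2,z\rangle,y_1),\tag{1}$$

$$\boldsymbol H(o,y)=\sum_{y=y_1y_2}\boldsymbol H(o,(y_1,y_2))\qquad(|y|\ge2),\tag{2}$$

$$\boldsymbol H(\langle x;z\rangle,i)=\sum_{x=x_1x_2}\boldsymbol H(\langle x_1,x_2;z\rangle,i)+\sum_{z=z_1z_2}\boldsymbol H(\langle x;z_1,z_2\rangle,i)\qquad(xz\ne\lambda).\tag{3}$$

It is a *completion* of $p$ if also $\boldsymbol H(\langle\lambda;\lambda\rangle,x)=p(x)$ for all $x$. It is *flat* if it has the same rank as its block $\boldsymbol H_\varepsilon$ on $\mathcal O^1\times\mathcal I^1$.

The inside and outside vectors of an $N$-state WCFG give a completion of rank at most $N$. We omit the norm bound of the original program, which only shrinks the feasible set.

## 3 Completions as Systems of Equations

Let $Z_1,\dots,Z_n$ be noncommuting unknowns. A *quadratic* is a linear combination of the letters $\sigma$, the unknowns $Z_j$ and the products $Z_jZ_k$. Given series $\beta=(\beta_1,\dots,\beta_n)$ and new noncommuting symbols $\delta=(\delta_1,\dots,\delta_n)$, let $Df[\delta]$ be the part of $f(\beta+\delta)$ that is linear in $\delta$.

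**Lemma 1.** *Over any field, suppose $p\neq0$ has a completion of rank at most $n$. Then there are series $\beta_1=p,\beta_2,\dots,\beta_n$ without constant term, quadratics $f_1,\dots,f_n$ and scalars $\alpha_i(x;z)$ such that*

$$f_1(\beta)=\dots=f_n(\beta)=0,\tag{4}$$

$$\sum_{i=1}^n\ \sum_{x,z\in\Sigma^\star}\alpha_i(x;z)\;x\,Df_i[\delta]\,z=\delta_1.\tag{5}$$

*Conversely, such data yield a completion of $p$ of rank at most $2n$.*

The proof is in Section A.1.

In a grammar, each $f_i$ defines $Z_i$ recursively. In general some unknowns have no defining rule, and they may be arbitrarily complicated series. Identity (5) is what the outside constraints contribute. It says that a perturbation preserving the equations to first order also preserves $p$ to first order. All our positive results come from this identity.

## 4 From Completions to Grammars

### 4.1 Grammars of Quadratic Size

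**Theorem 1.** *If $p$ has a completion of finite rank, there is a constant $C$ such that, for every $m\ge1$, some WCFG with at most $Cm^2$ states agrees with $p$ on all strings of length at most $m$.*

The main step replaces system (4) by an inside recursion of fixed dimension. Its weights depend on variables attached to the two ends of a span.

**Lemma 2.** *Suppose $p$ has a completion of finite rank. Then there are an integer $N$, $N$-vectors $\boldsymbol b_\sigma(s,t)$ and an $N\times N^2$ matrix $\boldsymbol A(s,t)$, over the fraction field of $\mathbb C[[s,t]]$, with the following property. For any string $x=\sigma_1\cdots\sigma_\ell$ and commuting variables $s_0,\dots,s_\ell$, define*

$$\boldsymbol v_{i-1,i}=\boldsymbol b_{\sigma_i}(s_{i-1},s_i),\qquad \boldsymbol v_{ij}=\boldsymbol A(s_i,s_j)\sum_{i<k<j}\boldsymbol v_{ik}\otimes\boldsymbol v_{kj}\quad(j>i+1).\tag{6}$$

*Then the first coordinate of $\boldsymbol v_{0\ell}$ is a power series in $s_0,\dots,s_\ell$ with constant term $p(x)$.*

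The proof is in Section A.2. It places generic matrices at the positions $0,\dots,\ell$ and solves an enlarged system span by span, setting every undetermined value to zero. The work lies in showing that these choices never make a longer span unsolvable and never alter $p$. Section A.3 extracts the constant term with a WCFG, which proves Theorem 1.

### 4.2 Generating Functions

**Theorem 2.** *(a) If $p$ has a completion of finite rank and $\varphi$ is computed by a weighted finite automaton, then $\sum_x p(x)\varphi(x)t^{|x|}$ is algebraic over $\mathbb R(t)$.*

*(b) Over a one-letter alphabet, $p$ has a completion of finite rank if and only if a WCFG computes $p$.*

The proof is in Section A.4.

### 4.3 Finite Bases

In practice one works with a finite block. Let $\mathcal B_m$ consist of the rows and columns that have at most $2m$ letters each. A matrix on $\mathcal B_m$ is feasible if it satisfies every equality in (1)–(3) whose entries lie in the block.

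**Theorem 3.** *As $\boldsymbol H$ ranges over the feasible matrices on $\mathcal B_m$ of rank at most $n$, the vectors $(\boldsymbol H(\langle\lambda;\lambda\rangle,x))_{|x|\le m}$ form a semialgebraic set of dimension at most $n^3+n|\Sigma|$.*

The proof is in Section A.5. The bound does not depend on $m$, and it equals the number of weights of an $n$-state WCFG with a fixed start symbol.

## 5 Examples

### 5.1 A Matrix with No Grammar

A binary tree gives a feasible $0/1$ matrix that marks the bracket patterns occurring in it. Weighted sums of such matrices are feasible.

Let $p(a^\ell bc)=2^{-\ell}$ for $\ell\ge1$, and choose any numbers $q_\ell\in[0,1]$. Parse $a^\ell bc$ as $((a^\ell\,b)\,c)$ with probability $q_\ell$ and as $(a^\ell\,(b\,c))$ otherwise, with $a^\ell$ right-branching.

Apart from finitely many rows and columns, the nonzero entries of the resulting completion lie in rows $\langle a^i;bc\rangle$ and $\langle a^{i-1},a;bc\rangle$ and in columns $a^j$ and $(a,a^{j-1})$. They equal $2^{-i-j}$, so the rank is finite.

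On the other hand, $\boldsymbol H(\langle\lambda;c\rangle,a^\ell b)=2^{-\ell}q_\ell$. If a WCFG generated $\boldsymbol H_\varepsilon$, this row would be a WCFG function and $\sum q_\ell t^\ell$ would be algebraic. So finite rank does not force the hidden entries to come from a grammar, even when they are bracket probabilities.

### 5.2 Characteristic Two

The theorem of Fliess holds over every field, but Theorem 2(b) does not. Over $\mathbb F_2$, *every* one-letter function has a completion of rank at most $10$, although only countably many are computed by a WCFG.

Write $p=\epsilon a+q_0^2+aq_1^2$, where $\epsilon\in\mathbb F_2$ and $q_0,q_1$ have no constant term. Take $\beta=(p,a,q_0,q_1,q_1^2)$ and the quadratics

$$Z_1-\epsilon a-Z_3^2-Z_2Z_5,\quad Z_2-a,\quad Z_2Z_3-Z_3Z_2,\quad Z_2Z_4-Z_4Z_2,\quad Z_5-Z_4^2.$$

Let $s$ and $t$ denote left and right multiplication by $a$. The $\mathbb F_2[[s,t]]$-module generated by the $Df_i[\delta]$ contains $\delta_2$, and hence $(s-t)\delta_3$ and $(s-t)\delta_4$.

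The derivative of $Z_3^2$ is $(q_0(s)+q_0(t))\delta_3$, which in characteristic two is a multiple of $(s-t)\delta_3$. The same applies to $Z_4^2$. So the module contains $\delta_5$ and $\delta_1$. This is (5), and Lemma 1 applies.

### 5.3 The Nuclear Norm

Bailly et al. relax rank to the nuclear norm $\|\cdot\|_*$. Theorem 2 has no counterpart for that objective.

**Proposition 1.** *Let $\Sigma=\{a\}$ and $E=(\sum_m m\,p(a^m)^2)^{1/2}$. The infimum of $\|\boldsymbol H\|_*$ over all completions of $p$ lies between $E$ and $10E$.*

The proof is in Section A.6. Thus arbitrary sign changes in the values of $p$ alter the optimum by a factor of at most $10$.

## 6 Conclusions

A feasible matrix of finite rank need not belong to a grammar, but its observable row is still tightly constrained. That row has exact grammars of quadratic size and an algebraic generating function, and its degrees of freedom are bounded in terms of the rank. This gives the rank objective a justification that does not depend on flatness.

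It remains open whether $O(m^2)$ can be replaced by a constant when $|\Sigma|\ge2$. By Section 5.2, a proof would have to use the characteristic of the field.

## A Proofs

### A.1 Proof of Lemma 1

Let $V$ be the span of the rows of $\boldsymbol H$ restricted to $\mathcal I^1$. Choose a basis $\beta_1=p,\beta_2,\dots$ of $V$.

Fix $o\in\mathcal O^1$. By (1), the function $\boldsymbol H(o,(y_1,y_2))$ lies in $V$ in each argument when the other is fixed. Hence there are unique coefficients with

$$\boldsymbol H(o,y)=\sum_j a_j(o)\beta_j(y),\qquad \boldsymbol H(o,(y_1,y_2))=\sum_{j,k}c_{jk}(o)\beta_j(y_1)\beta_k(y_2).\tag{7}$$

Put
$$f_o=\sum_j a_j(o)Z_j-\sum_\sigma\boldsymbol H(o,\sigma)\,\sigma-\sum_{j,k}c_{jk}(o)Z_jZ_k .$$
By (2), $f_o(\beta)=0$. Since $f_o$ depends linearly on row $o$, these quadratics span a space of dimension at most $n$. Choose a basis $f_i$ of it and write $f_o=\sum_i\alpha_i(o)f_i$.

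The coefficient of $x\delta_jz$ on the left of (5) is

$$a_j(x;z)-\sum_{x=x_1x_2}\sum_k c_{kj}(x_1;z)\beta_k(x_2)-\sum_{z=z_1z_2}\sum_k c_{jk}(x;z_2)\beta_k(z_1).\tag{8}$$

Multiply (8) by $\beta_j(y)$ and sum over $j$. By (7), (1) and (3), the result is $0$ if $xz\ne\lambda$ and $\beta_1(y)$ otherwise. Independence of the $\beta_j$ gives (5). Pad both lists with zeros to length $n$.

For the converse, put $f_o=\sum_i\alpha_i(o)f_i$ and read off $a_j(o)$ and $c_{jk}(o)$. Write $\boldsymbol H_{uv}$ for the block on $\mathcal O^u\times\mathcal I^v$. Define $\boldsymbol H_{11}$ and $\boldsymbol H_{12}$ by (7), and $\boldsymbol H_{21}$ by (1). Then (4) gives (2) on the rows $\mathcal O^1$. The computation with (8) gives (3) on the columns $\mathcal I^1$.

Let $\boldsymbol S$ copy each column $y$ with $|y|\ge2$ into one chosen split of $y$. Let $\boldsymbol R$ copy each row $\langle x;z\rangle$ with $xz\ne\lambda$ into one chosen row on the right of (3). Both put zeros elsewhere. Then

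$$\boldsymbol H_{22}=\boldsymbol H_{21}\boldsymbol S+\boldsymbol R(\boldsymbol H_{12}-\boldsymbol H_{11}\boldsymbol S)$$

satisfies the remaining instances of (2) and (3). Moreover

$$\boldsymbol H=\begin{pmatrix}\boldsymbol H_{11}\\ \boldsymbol H_{21}\end{pmatrix}\begin{pmatrix}\boldsymbol I&\boldsymbol S\end{pmatrix}+\begin{pmatrix}\boldsymbol I\\ \boldsymbol R\end{pmatrix}\begin{pmatrix}0&\boldsymbol H_{12}-\boldsymbol H_{11}\boldsymbol S\end{pmatrix}.$$

The first term factors through the $\beta_j$ and the second through the $\alpha_i$, so each has rank at most $n$. □

### A.2 Proof of Lemma 2

Assume $p\ne0$ and fix the data of Lemma 1. Let $\mathbb K$ be the fraction field of $\bigcup_k\mathbb C[[\xi_1,\dots,\xi_k]]$. An element *involves only* a finite set $S$ of indeterminates if it lies in the fraction field of $\mathbb C[[S]]$. It then *avoids* all the others.

**Points.** A *point* of size $e$ assigns an $e\times e$ matrix over $\mathbb K$ to each letter and each $Z_r$. A *true point* has the form $\hat X=(X,\beta(X))$, where the entries of $X$ are power series without constant term. A *generic point* is a true point in which the entries of $X$ are distinct indeterminates, avoided by the other points and constants under discussion.

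**Expressions.** An *expression* is built from the letters, the $Z_r$ and constants in $\mathbb K$ by sums, products, and taking an entry of the inverse of a square matrix of expressions. At a point, constants act as scalars and matrices of expressions become block matrices. The expression is *defined* there if all required inverses exist.

Let $h$ be defined at points $P,Q$ of sizes $e,e'$, and let $\delta$ be an $n$-tuple of $e\times e'$ matrices. Modify $P\oplus Q$ by putting $\delta_r$ in the upper right block of $Z_r$. Call the upper right block of the resulting value $Dh(P,Q)[\delta]$. The product and inverse rules give a finite sum

$$Dh(P,Q)[\delta]=\sum_\nu h'_\nu(P)\,\delta_{r_\nu}\,h''_\nu(Q),\tag{9}$$

where the expressions $h'_\nu,h''_\nu$ are defined wherever $h$ is and involve no new indeterminates. For a list of expressions we stack these linear maps.

We use two elementary facts.

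*Triangularity.* An expression is defined at a block upper triangular point exactly when it is defined at the diagonal blocks. Evaluation commutes with restriction to an interval of blocks. If $P,Q$ are block upper triangular, then (9) shows that $Dh(P,Q)$ is block triangular with diagonal blocks $Dh(P_{ii},Q_{jj})$. Its rank is at least the sum of their ranks, with equality when $P,Q$ are block diagonal.

*Specialization.* Apply a ring homomorphism with values in $\mathbb K$ to the constants of $h$ and the entries of $P,Q$. Suppose the new expression is defined at the new points. Then the original evaluation takes place in the localization at the kernel, and it commutes with the homomorphism. So zeros are preserved and ranks cannot increase. In particular, an expression defined at generic points of size $d$ is defined at generic points of every size divisible by $d$, because these specialize to direct sums.

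**Lemma 3.** *Let $\hat X,\hat X'$ be generic points of size $d$ at which the expressions below are defined.*

*(a) For a list $h$, the rank of $Dh(\hat X,\hat X')$ is divisible by $d^2$.*

*(b) For a matrix $M$ of expressions, $M(\hat X)$ has rank $Rd$ for an integer $R$, and some $R\times R$ submatrix of $M$ is invertible at $\hat X$.*

*Proof.* Let $L$ be the fraction field of the power series ring in the indeterminates of the constants. Take new variables $\gamma_1,\dots,\gamma_4$, and put $L_1=L(\gamma_1,\dots,\gamma_4)$ and $L_0=L(\gamma_1^d,\dots,\gamma_4^d)$.

Let $\Pi$ be the $d\times d$ cyclic shift and let $\Omega$ be the diagonal matrix of successive powers of a primitive $d$-th root of unity. Put $U=\gamma_1\Pi$, $V=\gamma_2\Omega$, $U'=\gamma_3\Pi$ and $V'=\gamma_4\Omega$. The matrices $U^iV^j$ with $0\le i,j<d$ form a basis of $L_1^{d\times d}$. After extending scalars to $L_1$ and making an invertible linear change of variables, we may therefore write

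$$X_\sigma=\sum\eta_{\sigma ij}U^iV^j,\qquad X'_\sigma=\sum\eta'_{\sigma ij}U'^iV'^j .$$

Neither step changes ranks.

Consider the operators $\delta\mapsto U^iV^j\delta\,U'^kV'^l$ for $i,j,k,l\ge0$. They are linearly independent over $L$, since they carry distinct monomials in the $\gamma$'s. They multiply by adding exponents, up to a root of unity. Comparing leading terms shows that their $L$-span is a domain. Hence so is their $L_0$-span $\mathcal E$, which has dimension $d^4$.

Then $\mathcal E[[\eta,\eta']]$ is a domain, finite over its central subring $L_0[[\eta,\eta']]$. Inverting the nonzero elements of that subring gives a finite-dimensional domain, which is a division algebra $\mathcal D$.

The left multiplications in $\mathcal D$ form a division subalgebra, which by induction contains the values of expressions at $\hat X$. The same holds for right multiplications and $\hat X'$. By (9), $Dh(\hat X,\hat X')$ is a matrix over $\mathcal D$. Gaussian elimination over $\mathcal D$ gives (a), and over the subalgebra of left multiplications it gives (b). □

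A *$d$-relation* is an expression that is defined and zero at generic points of every size divisible by $d$. By specialization, it vanishes at every true point of such a size where it is defined. The $f_i$ are $d$-relations for every $d$.

**Lemma 4.** *There are integers $d,\rho$ and a finite list $g$ of $d$-relations with constants in $\mathbb C$ such that the following holds. If $h$ is a $d$-relation or $h=Z_1$, and $P,Q$ are generic points of sizes $e,e'$ divisible by $d$, then*

$$\operatorname{rank}Dg(P,Q)=\operatorname{rank}D(g,h)(P,Q)=\rho ee'.\tag{10}$$

*Proof.* For any $d$ and any finite list $g$ of $d$-relations, consider $\operatorname{rank}Dg(\hat X,\hat X')/d^2$ at generic points of size $d$. By Lemma 3 it is an integer between $0$ and $n$. Choose $d$ and $g$ attaining the largest possible value $\rho$.

We first make the constants complex. They generate a finitely generated $\mathbb C$-algebra $\mathcal A$, and $\mathcal A\otimes_{\mathbb C}\mathbb C[[X,X']]$ embeds in $\mathbb K$. Consider the determinants inverted in evaluating $g$ at $\hat X$ and $\hat X'$, together with one nonzero minor of $Dg$ of order $\rho d^2$. Write each as a fraction over this ring, and pick a nonzero coefficient of each numerator and each denominator.

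By the Nullstellensatz, some $\mathbb C$-algebra homomorphism $\mathcal A\to\mathbb C$ kills none of these coefficients. Apply it to $g$. The new list is defined at size $d$ and has rank at least $\rho d^2$ there. By specialization it consists of $d$-relations. Finally, append $f_1,\dots,f_n$ to it.

Specializing $P$ and $Q$ to direct sums of generic points of size $d$ gives $\operatorname{rank}Dg(P,Q)\ge\rho ee'$.

Now let $h$ be a $d$-relation. Specialize two generic points of size $ee'$ to $P^{\oplus e'}$ and $Q^{\oplus e}$. Maximality of $\rho$ gives
$$ee'\operatorname{rank}D(g,h)(P,Q)\le\rho(ee')^2,$$
which proves (10) for relations.

For $h=Z_1$, evaluate (5) with the letters of $P$ to the left of $\delta$ and those of $Q$ to its right. The sums converge as power series. They show that $\delta_1=0$ whenever all the $Df_i(P,Q)[\delta]$ vanish. Hence appending $Z_1$ to $g$ does not change the kernel. □

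We next extend (10) to certain points that are not true. Fix generic points $\hat X_0,\dots,\hat X_\ell$ of size $d$.

A *chain* on $[i,j]$ is a block upper triangular point with diagonal blocks $\hat X_i,\dots,\hat X_j$ whose entries involve only the indeterminates of $X_i,\dots,X_j$. It is *sound* if every $d$-relation whose constants avoid those indeterminates vanishes at it.

**Lemma 5.** *Let $P,Q$ be sound chains on disjoint intervals. Then (10) holds for $h=Z_1$, and for every $d$-relation $h$ whose constants avoid the indeterminates of both chains.*

*Proof.* We start with a transfer principle. Let $M$ be a matrix of expressions whose constants avoid the indeterminates of $P$. Suppose that $M$ is defined and has rank $Re''$ at generic points of every size $e''$ divisible by $d$.

By Lemma 3, some $R\times R$ submatrix $M_{11}$ is invertible at generic points of size $d$. It is then invertible at the larger generic points and at $P$. By the rank assumption, the entries of the Schur complement $M_{22}-M_{21}M_{11}^{-1}M_{12}$ are $d$-relations. They vanish at $P$ by soundness, so $M(P)$ has rank $Re$.

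Let $F$ be either of the lists $g$ and $(g,h)$. Fix a generic point $Q'$ of any size $e''$ divisible by $d$, and stack the columns of $\delta$ into one column. By (9), $DF(\cdot,Q')$ becomes left multiplication by a matrix of expressions whose constants come from $F$ and $Q'$. Lemma 4 and the transfer principle give
$$\operatorname{rank}DF(P,Q')=\rho ee''.$$

Now fix $P$ and concatenate the rows of $\delta$ into one row. Then $DF(P,\cdot)$ is right multiplication by a matrix of expressions whose constants come from $F$ and $P$. These constants avoid the indeterminates of $Q$. We have just shown that this matrix satisfies the rank assumption with $R=\rho e$. Applying the transfer principle to $Q$ finishes the proof. □

**Solving span by span.** Choose an invertible submatrix of order $\rho d^2$ in $J=Dg(\hat X,\hat X')$. Let $J^-$ be its inverse, padded with zeros. Then $J^-JJ^-=J^-$, and $J^-J$ has rank $\rho d^2$. For $i<j$, write $J_{ij}$ and $J^-_{ij}$ for these matrices at $(\hat X_i,\hat X_j)$.

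Given $x=\sigma_1\cdots\sigma_\ell$, define block bidiagonal matrices $Y_\sigma$. Their diagonal blocks are $X_{0,\sigma},\dots,X_{\ell,\sigma}$. Block $(i-1,i)$ is the identity if $\sigma_i=\sigma$ and zero otherwise. Series can be evaluated at $Y$, because a product takes at most $\ell$ steps off the diagonal. Block $(0,\ell)$ of $p(Y)$ is a matrix of power series with constant term $p(x)\boldsymbol I$.

Consider chains $P$ on $[0,\ell]$ whose letter matrices are $Y$. For $i<j$, write $P_{ij}$ for the tuple of $(i,j)$ blocks of their $Z$-matrices. Then

$$g(P)_{ij}=J_{ij}P_{ij}+c_{ij},$$

where $c_{ij}$ depends only on $Y$ restricted to $[i,j]$ and on the $Z$-blocks of proper subintervals. The recursion $P_{ij}=-J_{ij}^-c_{ij}$ therefore defines a chain $P^\varnothing$.

**Lemma 6.** *The matrix that $P^\varnothing$ assigns to $Z_1$ is $p(Y)$.*

*Proof.* Let $P^*=(Y,\beta(Y))$. Conjugating by a diagonal matrix multiplies the superdiagonal blocks of $Y$ by a new indeterminate, and this turns $P^*$ into a true point. Hence every restriction of $P^*$ to an interval is sound.

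Put $u_{ij}=(\boldsymbol I-J_{ij}^-J_{ij})P^*_{ij}$. For a set $S$ of pairs $i<j$, define a chain $P^S$ recursively by

$$P^S_{ij}=\mathbf 1_{(i,j)\in S}\;u_{ij}-J_{ij}^-c_{ij}.$$

Its restrictions to intervals are again chains. Since $g(P^*)=0$, taking all pairs gives $P^*$. For every $S$, the identity $J^-JJ^-=J^-$ yields

$$J_{ij}^-\,g(P^S)_{ij}=0\qquad(i<j).\tag{11}$$

We prove by induction on $j-i$ that, for every $S$, the restriction of $P^S$ to $[i,j]$ is sound and has the same $Z_1$-matrix as the restriction of $P^*$. This is clear for $i=j$.

Let $h$ be $Z_1$ or a $d$-relation whose constants avoid $X_i,\dots,X_j$. It suffices to show that the value of $h$ on $[i,j]$ is unchanged when one pair $(k,l)$ with $i\le k<l\le j$ is added to $S$.

Adding the pair changes only the blocks in the rectangle $[i,k]\times[l,j]$. Call the change $\delta$. Let $P$ and $Q$ be the restrictions to $[i,k]$ and $[l,j]$, of sizes $e$ and $e'$. They are unchanged, and they are sound by induction.

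Matrices supported in the rectangle form a square-zero ideal among the block upper triangular matrices on $[i,j]$. Left multiplication acts on this ideal through restriction to $[i,k]$, and right multiplication through restriction to $[l,j]$. So the value of any list $F$ of expressions defined at our chains changes by exactly $DF(P,Q)[\delta]$.

By (11), $\delta$ is therefore in the kernel of the linear map

$$\Lambda:\ \delta\longmapsto\Big(J^-_{k'l'}\big(Dg(P,Q)[\delta]\big)_{k'l'}\Big)_{k'\in[i,k],\ l'\in[l,j]}.$$

This map is block triangular with diagonal blocks $J^-_{k'l'}J_{k'l'}$, so its rank is at least $\rho ee'$. It factors through $D(g,h)(P,Q)$, whose rank is $\rho ee'$ by Lemma 5. The two maps thus have the same kernel, and $Dh(P,Q)[\delta]=0$. □

**The recursion.** Let $\boldsymbol v_{ij}$ list the entries of the $(i,j)$ blocks, at $P^\varnothing$, of the letters, the unknowns and all subexpressions of $g$. Include all entries of every inverted matrix and of its inverse. Put the upper left entry of the block of $Z_1$ first. The length $N$ of this vector does not depend on $x$.

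For a product $BB'$ and an inverse $W=B^{-1}$ we have

$$(BB')_{ij}=B_{ii}B'_{ij}+B_{ij}B'_{jj}+\sum_{i<k<j}B_{ik}B'_{kj},$$

$$W_{ij}=-W_{ii}\Big(B_{ij}W_{jj}+\sum_{i<k<j}B_{ik}W_{kj}\Big).$$

When $j>i+1$, the $(i,j)$ blocks of the letters vanish. So $\boldsymbol v_{ij}$ is a linear function of $P_{ij}$ and $\boldsymbol q=\sum_k\boldsymbol v_{ik}\otimes\boldsymbol v_{kj}$, with coefficients that are fixed functions of $(X_i,X_j)$. In particular $c_{ij}$ is linear in $\boldsymbol q$. Hence so are $P_{ij}=-J^-_{ij}c_{ij}$ and $\boldsymbol v_{ij}$. When $j=i+1$, the vector $\boldsymbol v_{ij}$ is a fixed function of $\sigma_j,X_i,X_j$.

This gives (6) with weights $\boldsymbol A(X_i,X_j)$ and $\boldsymbol b_\sigma(X_{i-1},X_i)$. By Lemma 6, the first coordinate of $\boldsymbol v_{0\ell}$ is a power series with constant term $p(x)$.

It remains to use one variable per position. Let $\Delta\in\mathbb C[[X,X']]$ be a common denominator of the weights. Substitute $X=sT+s^2T'$ and $X'=tT+t^2T'$, where $T,T'$ are tuples of matrices of new variables. This linear substitution is invertible over $\mathbb C(s,t)$, so it kills no nonzero homogeneous component of $\Delta$. Different components keep different degrees in $T,T'$.

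Hence some coefficient of $s^it^j$ in the result is a nonzero polynomial in $T,T'$. Fix complex $T,T'$ at which it does not vanish, and substitute $X_i=s_iT+s_i^2T'$ for every $i$. The denominators stay nonzero and the constant term is unchanged. □

### A.3 Proof of Theorem 1

Let $\Delta(s,t)$ be a common denominator of the weights in Lemma 2, and let $\kappa$ be its lowest total degree. Put $u=s^{\kappa+1}t^{-\kappa}$ and $w=t/s$, so that

$$s^it^j=u^{i+j}\,w^{\kappa(i+j)+j}.$$

Among the monomials of $\Delta$ of degree $\kappa$, take the one with least $j$. It divides every monomial of $\Delta$ in $\mathbb C[[u,w]]$, so $\Delta$ is a monomial times a unit of that ring. All weights therefore expand in $(uw)^{-K}\mathbb C[[u,w]]$, where $K=\kappa^2+\kappa$. We write $[s^it^j]$ for the coefficients of these expansions, with $i,j\in\mathbb Z$.

The expansions for different spans are compatible. For a string of length $\ell\le m$, put $w_k=s_k/s_{k-1}$ for $1\le k\le\ell$, and $w_0=s_0(w_1\cdots w_\ell)^{-\kappa}$. On the span $(i,j)$ we have

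$$w=w_{i+1}\cdots w_j,\qquad u=w_0\,(w_1\cdots w_i)^{\kappa+1}(w_{j+1}\cdots w_\ell)^{\kappa}.$$

So (6) holds in $\mathbb C[[w_0,\dots,w_\ell]][(w_0\cdots w_\ell)^{-1}]$. The change of variables is a bijection on Laurent monomials, so the constant term is still $p(x)$.

Thus $p(x)$ is a sum of products of coefficients. Each term chooses a binary tree and, at each node, an index in $\{1,\dots,N\}$ and a monomial $u^\mu w^\nu$ with $\mu,\nu\ge-K$. The root has index $1$, and the product of the chosen monomials is $1$.

We now bound the exponents in such a term. There are fewer than $2m$ nodes, and the exponent of $w_0$ gives $\sum\mu=0$. Hence $\sum|\mu|\le4Km$. The exponent of $w_k$ then shows that $\sum\nu\le4(\kappa+1)Km$, summed over the nodes covering the $k$-th letter. There are at most $m$ such nodes, so $\sum|\nu|=O(m)$ over them.

Consider the subtree at a span $(i,j)$. A variable $s_k$ with $i<k<j$ occurs only in this subtree, so its total exponent there is zero. The product of the monomials in the subtree is therefore $s_i^as_j^b$ for some integers $a,b$. The nodes of the subtree that use $s_i$ all cover letter $i+1$, and those that use $s_j$ all cover letter $j$. Hence $|a|,|b|\le C'm$ for a constant $C'$.

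Take as states the triples $(q,a,b)$ with $1\le q\le N$ and $|a|,|b|\le C'm$. The start state is $(1,0,0)$, and the rules are

$$(q,a,b)\to\sigma\qquad\text{with weight }[s^at^b]\,\boldsymbol b_\sigma[q],$$

$$(q,a,b)\to(q',a',c)\ (q'',-c,b')\qquad\text{with weight }[s^{a-a'}t^{b-b'}]\,\boldsymbol A[q,q',q''].$$

The derivations of $x$ with nonzero weight are exactly the nonzero terms above. This complex WCFG has $O(m^2)$ states and computes $p(x)$ whenever $|x|\le m$. Separating the real and imaginary parts of its inside vectors gives a real WCFG with twice as many states. □

### A.4 Proof of Theorem 2

(a) Write $\varphi(\sigma_1\cdots\sigma_\ell)=\boldsymbol u^\top M_{\sigma_1}\cdots M_{\sigma_\ell}\boldsymbol v$ and put $X_\sigma=tM_\sigma$. The series in question is $F=\boldsymbol u^\top p(X)\boldsymbol v$.

Suppose $F$ is transcendental. Since the characteristic is zero, there is a derivation $\partial$ of $\mathbb R((t))$ that vanishes on $\mathbb R(t)$ and has $\partial F=1$. Evaluate (4) at $X$ and apply $\partial$ entrywise. With $\delta=\partial\beta(X)$, this gives $Df_i[\delta]=0$ for every $i$. Identity (5), evaluated at $X$, gives $\delta_1=0$. So $\partial F=0$, a contradiction.

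(b) A WCFG has a completion of finite rank. Conversely, by (a) the series $F=\sum_m p(a^m)t^m$ is algebraic. We finish with the classical Newton reduction (cf. Furstenberg, 1967).

Let $Q\in\mathbb R[t,Y]$ be a nonzero polynomial of least degree in $Y$ with $Q(t,F)=0$. Let $e$ be the order in $t$ of $Q_Y(t,F)\ne0$. Write $F=F_0+t^{e+1}W$, where $F_0$ is the truncation of $F$ to degree $e+1$, so that $W(0)=0$.

Then $Q_Y(t,F_0)$ has order $e$, and Taylor expansion at $F_0$ shows that $t^{2e+2}$ divides $Q(t,F_0)$. Dividing that expansion by $t^{2e+1}$ gives $W=tR(t,W)$ for a polynomial $R$.

Read this equation and $F=F_0+t^{e+1}W$ as weighted rules, with $t$ standing for the letter. Every right-hand side starts with the letter, so binarizing gives a WCFG for $p$. □

### A.5 Proof of Theorem 3

Discard the zero vector. Repeat Section A.1, letting $V$ be the span of all rows of the block restricted to strings of length at most $m$. Use contexts $o$ and strings $y_1,y_2$ with at most $m$ letters each. Every entry needed lies in $\mathcal B_m$. We obtain (4) on strings of length at most $m$, and (5) on the coefficients of $x\delta_jz$ with $|xz|<m$.

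Choose the basis $f_1,\dots,f_r$, with $r\le n$, in reduced echelon form. There are finitely many echelon patterns. Each leaves at most

$$r(n^2+n+|\Sigma|-r)\le n^3+n|\Sigma|$$

free coefficients, which we call $\theta$.

Fix a pattern and $\theta$. The truncated pairs $(\alpha,\beta)$ satisfying the truncated (4) and (5) form a real algebraic set. Such a set has finitely many connected components, each connected by piecewise differentiable paths (Bochnak et al., 1998).

Along such a path, the velocity $\delta$ of $\beta$ satisfies $Df_i[\delta]=0$ up to length $m$. By (5), $\delta_1=0$ up to length $m$. So $\beta_1$ is constant on each component.

The semialgebraic set of pairs $(\theta,\beta_1)$ thus has finite fibers over $\theta$. Its dimension is at most $n^3+n|\Sigma|$, and so is that of its projection to $\beta_1$. □

### A.6 Proof of Proposition 1

Fix a string and one of its letters. Sum (3) over the proper spans containing that letter, and sum (2) over the spans of length at least two containing it. By (1), the two right-hand sides agree. Hence every completion has $\boldsymbol H(\langle x;z\rangle,\sigma)=p(x\sigma z)$. Column $a$ therefore has Euclidean norm at least $E$, which gives the lower bound.

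For the upper bound, order the internal gaps of $a^m$ uniformly at random and split recursively at the earliest gap. Weight each tree by its probability times $p(a^m)$. A proper span of length $j$ is a node with probability $1/j$ if it touches an end of the string, and $2/(j(j+1))$ otherwise. Given a node and its parent, its split is uniform.

The row $\langle\lambda;\lambda\rangle$ has norm at most $\sqrt2E$. Remove it, and put $\tau_j^2=\sum_{m>j}p(a^m)^2$. On the remaining rows of $\mathcal O^1$, column $a^j$ has norm at most

$$c_j=\frac{2E}{j(j+1)}+\frac{\sqrt2\,\tau_j}{j}.$$

The rows of $\mathcal O^2$ split these entries into parts of equal sign, so the whole column has norm at most $\sqrt2c_j$. Each composed column with $j$ letters equals this column divided by $j-1$. The columns with $j$ letters therefore form a matrix of rank at most one and norm at most $2c_j$.

Since $\sum_j\tau_j^2\le E^2$, the Cauchy–Schwarz inequality gives

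$$\|\boldsymbol H\|_*\le\sqrt2E+2\sum_jc_j\le\Big(\sqrt2+4+\frac{2\pi}{\sqrt3}\Big)E\le10E.\qquad\square$$
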